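# MANN-TYPE CONVERGENCE THEOREMS FOR GENERALIZED EQUILIBRIUM PROBLEMS AND NON-STRICT ASYMPTOTIC PSEUDO-CONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved the convergence of a Mann-type scheme to a common solution of a generalized equilibrium problem and the fixed point problems of finitely many asymptotically $s$-strict pseudo-contractions, assuming $s<1$ and $\sum(k_n-1)<\infty$. We reach the limiting case $s=1$ for uniformly Lipschitzian mappings, without Ishikawa's second step. The step sizes $b_n$ are nonincreasing, square summable and slowly varying, and $\sum b_n(k_n-1)<\infty$. A relaxed form of the scheme then converges weakly if some solution is interior to the domain, and strongly if the mappings are completely continuous. Its cyclic version admits one non-strict mapping, and its parallel version any finite number. For $s<1$, the original scheme converges weakly for every sequence $k_n\to1$ once the steps are suitably chosen.

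*Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Generalized equilibrium problem, asymptotically pseudo-contractive mapping, modified Mann iteration, Banach limit.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:C\times C\to\mathbb R$ is a bifunction such that, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. We write $\Omega$ for the set of $z\in C$ solving the generalized equilibrium problem
$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We consider mappings $T:C\to C$ for which there are $s\in[0,1]$ and $k_n\ge1$, $k_n\to1$, with
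$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+s\|(I-T^n)x-(I-T^n)y\|^2\tag{1.2}$$
for all $x,y\in C$ and $n\ge1$. For $s<1$, $T$ is an *asymptotically $s$-strict pseudo-contraction*. Such a mapping is uniformly $L$-Lipschitzian for some $L$, meaning that all its powers are $L$-Lipschitz [10]. For $s=1$, $T$ is *asymptotically pseudo-contractive* [18], and the uniform Lipschitz property is a separate hypothesis. The fixed point set of $T$ is denoted by $F(T)$.

Given $T_1,\dots,T_N$, put $\Gamma=\Omega\cap\bigcap_iF(T_i)$, and write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$. For $\lambda>0$ and $x\in C$, let $Q_\lambda x$ be the unique $z\in C$ with
$$F(z,y)+\langle Ax,y-z\rangle+\tfrac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
Building on Kim and Xu [10], Qin et al. [16] and Takahashi and Takahashi [20], Liu obtained the following result; see [11] for a related one.

**Theorem 1.1** ([13, Theorem 3.1]). *Let $T_1,\dots,T_N$ satisfy (1.2) with $s<1$ and $\sum(k_n-1)<\infty$, and let $\Gamma\ne\emptyset$. Suppose that $\epsilon\le\beta_n\le1-s-\epsilon$ for some $\epsilon>0$, and that $\{\lambda_n\}$ lies in a compact subinterval of $(0,2\alpha)$. Then, for $x_1\in C$, the sequence*
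$$x_{n+1}=Q_{\lambda_n}\big((1-\beta_n)x_n+\beta_nT_{i(n)}^{h(n)}x_n\big)\tag{1.3}$$
*converges weakly to $\lim_nP_\Gamma x_n$. It converges strongly if some $T_i$ is completely continuous or semi-compact.*

The range allowed for $\beta_n$ is empty when $s=1$, and the non-asymptotic theory suggests that this is unavoidable. Ishikawa [9] introduced his two-step iteration for Lipschitz pseudo-contractions, and Chidume and Mutangadura [5] showed that Mann's iteration can fail for them even on a disc.

For asymptotically pseudo-contractive mappings, Schu [18] proved strong convergence of a modified Ishikawa iteration under complete continuity. Qin, Cho and Kim [17] proved weak convergence of such an iteration. Hybrid projection methods converge strongly; see Zhou [22] and Tianchai [21], and Hieu [8] for the strict case. Results on the one-step iteration for $s=1$ go back to Chang [3]; see also [19]. Chang assumes an additional inequality of strong pseudo-contractive type, which forces the iterates toward a prescribed fixed point.

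We show that the obstruction of [5] disappears in the asymptotic class. Let $T$ be uniformly Lipschitzian and asymptotically pseudo-contractive, with $F(T)\ne\emptyset$. Let $\frac12<\gamma<1$ and $\sum n^{-\gamma}(k_n-1)<\infty$. Then
$$x_{n+1}=(1-n^{-\gamma})x_n+n^{-\gamma}T^nx_n\tag{1.4}$$
converges weakly to a fixed point when $C=H$, and more generally when some fixed point is interior to $C$. It converges strongly, for any $C$, when $T$ is completely continuous. To our knowledge, both statements are new.

They follow from Theorem 3.1, which contains Theorem 1.1, weakens its summability hypothesis, and admits one mapping with $s=1$. Theorem 3.2 admits any finite number of such mappings. For $s=1$ the Fejér inequality contains no negative multiple of $\|x_n-T^nx_n\|^2$, so the usual proof is unavailable. Instead, we test the iterates against randomly chosen powers of $T$ near a fixed point.

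## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. A continuous mapping is *completely continuous* if it sends bounded sets to relatively compact sets. A mapping $T$ is *semi-compact* if every bounded sequence with $x_n-Tx_n\to0$ has a convergent subsequence. The first property implies the second.

We take $L\ge1$, and $K$ denotes a constant that may change from line to line. With $B_n=I-T^n$ and $\varepsilon_n=(k_n^2-1)/2$, inequality (1.2) becomes
$$\langle B_nx-B_ny,x-y\rangle\ge\tfrac{1-s}2\|B_nx-B_ny\|^2-\varepsilon_n\|x-y\|^2.\tag{2.1}$$

The first three lemmas are essentially known.

**Lemma 2.1.** *For $0<\lambda\le\lambda'<2\alpha$, $x\in C$ and $p\in\Omega$:*

(Q1) *$Q_\lambda$ is nonexpansive and $F(Q_\lambda)=\Omega$;*

(Q2) $\|Q_\lambda x-p\|^2\le\|x-p\|^2-(1-\frac\lambda{2\alpha})\|x-Q_\lambda x\|^2$;

(Q3) $\|x-Q_\lambda x\|\le\|x-Q_{\lambda'}x\|$.

*Proof.* We have $Q_\lambda=J_\lambda(I-\lambda A)$, where the resolvent $J_\lambda$ of $F$ is single-valued and firmly nonexpansive on $H$ [2, 6]. Since $I-\lambda A$ is nonexpansive, (Q1) follows.

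Put $a=x-Q_\lambda x$ and $g=Ax-Ap$. Firm nonexpansiveness gives
$$\|Q_\lambda x-p\|^2\le\|x-p-\lambda g\|^2-\|a-\lambda g\|^2\le\|x-p\|^2-\|a\|^2+2\lambda\langle a,g\rangle-2\alpha\lambda\|g\|^2,$$
which implies (Q2).

Put $a'=x-Q_{\lambda'}x$. Adding the inequalities that define $Q_\lambda x$ and $Q_{\lambda'}x$ and using (A2), we get $\langle\lambda'a-\lambda a',a-a'\rangle\le0$. Hence $(\lambda'\|a\|-\lambda\|a'\|)(\|a\|-\|a'\|)\le0$, and (Q3) follows. □

**Lemma 2.2** (cf. [22]). *Let $T$ be uniformly $L$-Lipschitzian, satisfy (1.2), and have a fixed point. Then $F(T)$ is closed and convex. If $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

*Proof.* Let $v$ be a convex combination of fixed points, or a weak limit as in the statement. In the latter case $B_mv_n\to0$ for each $m$. In both cases (2.1) gives $\langle B_my,y-v\rangle\ge-K\varepsilon_m$ for $y$ in any given bounded subset of $C$.

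Take $y=v-\sigma B_mv$ with $\sigma=1/(2+2L)$. These points are bounded in $m$, and $\|B_my-B_mv\|\le\frac12\|B_mv\|$. So $\frac\sigma2\|B_mv\|^2\le K\varepsilon_m$. Thus $T^mv\to v$, and $Tv=v$ by continuity. Closedness is clear. □

**Lemma 2.3** (cf. [1]). *Let $a_n,\mu_n\ge0$ satisfy $\sum\mu_n=\infty$, $\sum\mu_na_n^2<\infty$ and $|a_{n+1}-a_n|\le K\mu_n$. Then $a_n\to0$.*

*Proof.* If $a_n\ge\eta>0$, then $a_l\ge\eta/2$ for all $l\ge n$ with $\sum_{n\le j<l}\mu_j\le\eta/(2K)$. Hence $\sum_{l\ge n}\mu_la_l^2\ge\eta^3/(8K)$, which is impossible for large $n$. □

Next we work in the convolution algebra $\ell^1(\mathbb Z)$, with point masses $\delta_j$. The extraction of a Bernoulli factor below is a classical device; cf. Mineka [14].

**Lemma 2.4.** *Let $G$ consist of $\ell\ge5$ consecutive integers, and let $\omega$ be a probability on $G$ with $\omega(j)\ge1/(2\ell)$ for $j\in G$. Put $\nu=\exp(\tau(\omega-\delta_0))$, where $\tau>0$. If $|n-j|\le2\ell$ for all $j\in G$, then*
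$$\|\nu*\delta_n-\nu\|_1\le21/\sqrt\tau.$$

*Proof.* The function $\phi(d)=\|\nu*\delta_d-\nu\|_1$ is even and subadditive. For $1\le d\le\ell/2$, let $\chi=\frac12(\delta_0+\delta_d)$, and let $\omega_0$ be uniform on the first $\ell-d$ points of $G$. Then $\omega=\frac14\omega_0*\chi+\frac34\omega_1$ for some probability $\omega_1$. So $\nu$ is a mixture of probabilities having the factor $\chi^{*M}$, where $M$ is Poisson with mean $\tau/4$. Since
$$\|\chi^{*m}*\delta_d-\chi^{*m}\|_1=2^{1-m}\binom m{\lfloor m/2\rfloor}\le\frac2{\sqrt{m+1}}$$
and $\mathbb E(M+1)^{-1}\le4/\tau$, we obtain $\phi(d)\le4/\sqrt\tau$.

Consequently $\phi(n-j)\le20/\sqrt\tau$ for $j\in G$, and so $\|\nu*\delta_n-\nu*\omega\|_1\le20/\sqrt\tau$. Finally,
$$\|\nu*\omega-\nu\|_1\le\sum_{m\ge0}e^{-\tau}\frac{\tau^m}{m!}\Big|\frac m\tau-1\Big|\le\frac1{\sqrt\tau}.\qquad\square$$

The remaining two lemmas are the core of the paper, and they share the following setting. The mapping $T$ is uniformly $L$-Lipschitzian and satisfies (1.2) with $s=1$, and $p\in F(T)$. The steps $b_n\in(0,1]$ satisfy
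$$\sum b_n^2<\infty,\qquad\frac1{b_{n+1}}-\frac1{b_n}\to0.\tag{2.2}$$
The sequence $\{u_n\}\subset C$ is bounded and, with $w_n=u_n-T^nu_n$,
$$u_{n+1}=u_n-b_nw_n+b_ne_n,\qquad\sum b_n\|e_n\|^2<\infty,\qquad\sum b_n|\langle w_n,u_n-p\rangle|<\infty.\tag{2.3}$$
In particular, $\sum b_n=\infty$ and $u_{n+1}-u_n\to0$.

Put $t_n=\sum_{j<n}b_j$ and $I_m=\{n:m\le t_n<m+1\}$, so that $\sum_{n\in I_m}b_n\to1$. Since $b_n/b_{n+1}=1+o(b_n)$, the ratio $\max b_n/\min b_n$ over a fixed number of consecutive blocks $I_m$ tends to $1$. Call a sequence $\{f_n\}$ *negligible* if $\sum_{n\in I_m}b_n\|f_n\|\to0$.

In the proofs we translate so that $p=0$. The sequence
$$c_n=|\langle w_n,u_n\rangle|+\varepsilon_n(1+\|u_n\|)^2+\|e_n\|+(1+L)\|u_{n+1}-u_n\|$$
is negligible. For $y\in C$ with $\|y\|\le1$, inequality (2.1) applied to $u_n$ and $y$ gives
$$\langle y,u_n+w_n\rangle\le\langle T^ny,u_n\rangle+(1+L)\|y\|^2+c_n.\tag{2.4}$$
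Only the first two terms of $c_n$ are needed here. The other two absorb the remaining errors when we insert (2.3), and we get
$$\langle y,u_n\rangle\le\langle(1-b_n)y+b_nT^ny,u_{n+1}\rangle+b_n\big((1+L)\|y\|^2+c_n\big).\tag{2.5}$$

The representation of products of Mann steps by random exponents, used next, is in the spirit of Chernoff's lemma [4].

**Lemma 2.5.** *In this setting, assume that $p\in\operatorname{int}C$ or that $T$ is completely continuous. For every $\eta>0$ there is $\tau>0$ such that each interval of length $\tau$ in $[\tau,\infty)$ contains some $t_n$ with $\|u_n-Tu_n\|\le\eta$.*

*Proof.* For a probability $\nu$ on the nonnegative integers, put $M_\nu y=\sum_j\nu(j)T^jy$. This mapping is $L$-Lipschitz, and
$$\|M_\nu y-M_{\nu'}y\|\le L\|y\|\,\|\nu-\nu'\|_1.$$
Let $\nu_{n,n'}$ be the convolution of the measures $(1-b_j)\delta_0+b_j\delta_j$ for $n\le j<n'$. Apply (2.5), with index $j$, to the points $T^ly$, average over $l$ with respect to $\nu_{n,j}$, and sum over $j$. For $y\in C$ with $\|y\|\le1/L$ this gives
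$$\langle y,u_n\rangle\le\langle M_{\nu_{n,n'}}y,u_{n'}\rangle+\sum_{n\le j<n'}b_j(K\|y\|^2+c_j).\tag{2.6}$$

*Step 1. Three windows.* Fix a large integer $r$. Starting from $I_m$, let $E$, $G$, $E'$ be the consecutive unions of $r$, $r^4$ and $r$ blocks. Below, $o(1)$ refers to $m\to\infty$ with $r$ fixed, and $K$ is independent of $r$ and $m$.

Put $\nu=\exp(\sum_{j\in G}b_j(\delta_j-\delta_0))$. For large $m$, Lemma 2.4 applies with $\tau=r^4+o(1)$ and gives
$$\|\nu*\delta_j-\nu\|_1\le K/r^2,\quad j\in E\cup E'.\tag{2.7}$$
We also have the elementary estimate $\|(1-b)\delta_0+b\delta_j-\exp(b(\delta_j-\delta_0))\|_1\le2b^2$ of Le Cam [12]. Use it for the factors with $j\in G$, and (2.7) for the others. Then
$$\|\nu_{n,n'}-\nu\|_1\le2\sum_{j\in G}b_j^2+\frac K{r^2}\sum_{j\in E\cup E'}b_j\le\frac Kr+o(1),\quad n\in E,\ n'\in E'.\tag{2.8}$$

For $n\in E$ let $\pi_n=b_n/\sum_{j\in E}b_j$. Put $\bar u=\sum\pi_nu_n$ and $\bar w=\sum\pi_nw_n$, and let $\bar u'$ be the corresponding mean of $u_n$ over $E'$. Summing (2.3) over $E$ gives $\|\bar w\|\le K/r+o(1)$. Set
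$$a=\bar u-\tfrac12\bar w,\qquad\Delta=\tfrac1r+\|\bar u-\bar u'\|,\qquad M=M_\nu.$$

Insert (2.8) in (2.6), average over $n'\in E'$, and replace $\bar u'$ by $a$. Uniformly for $n\in E$ and $y\in C$ with $\|y\|\le1/L$,
$$\langle y,u_n\rangle\le\langle My,a\rangle+K\Delta\|y\|+Kr^4\|y\|^2+o(1).\tag{2.9}$$
If $\|y\|\le1/L^2$, we may apply this to $T^ny$. Since $MT^ny=M_{\nu*\delta_n}y$, (2.7) and (2.4) yield
$$\langle y,u_n+w_n\rangle\le\langle My,a\rangle+K\Delta\|y\|+Kr^4\|y\|^2+c_n+o(1).\tag{2.10}$$

*Step 2. Symmetric test points.* For $n\in E$, put $v_n=w_n$ if $0\in\operatorname{int}C$. Otherwise put
$$v_n=\tfrac12\sum_{l\in E}\pi_l\operatorname{sgn}\langle w_l,w_n\rangle\,w_l.$$
Let $\sigma\in(0,1]$, $\theta=r^{-5}$ and $y_n^\pm=\theta(a\pm\sigma v_n)$. For large $r$ these points have norm at most $1/L^2$ and belong to $C$. Membership is clear in the first case. In the second, $a\pm\sigma v_n$ is a convex combination of the points $u_l$ and $T^lu_l$, and $0\in C$.

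The measure $\nu$ is carried by $\{0\}\cup[\min G,\infty)$, so (2.1) gives $\langle My,y\rangle\le(1+o(1))\|y\|^2$. Therefore
$$\begin{aligned}\theta\langle My_n^++My_n^-,a\rangle&=\langle My_n^+,y_n^+\rangle+\langle My_n^-,y_n^-\rangle-\theta\sigma\langle My_n^+-My_n^-,v_n\rangle\\&\le2\theta^2\|a\|^2+K\theta^2\sigma^2+o(1).\end{aligned}$$
Add (2.10) at $y_n^+$ to (2.9) at $y_n^-$, and divide by $\theta$. As $r^4\theta=1/r\le\Delta$, we find
$$\langle a,2u_n+w_n\rangle+\sigma\langle v_n,w_n\rangle\le2\|a\|^2+K\sigma^2+K\Delta+c_n/\theta+o(1).$$
Now average with the weights $\pi_n$. We have $2\bar u+\bar w=2a+2\bar w$ and $\sum\pi_nc_n=o(1)$. Hence
$$0\le\sum_{n\in E}\pi_n\langle v_n,w_n\rangle\le K\sigma+K\Delta/\sigma+o(1).\tag{2.11}$$

*Step 3. The mean ergodic theorem.* Let $\operatorname{LIM}$ be any Banach limit in $m$. Give the bounded $H$-valued sequences the semi-inner product $\operatorname{LIM}\langle f_m,g_m\rangle$, and let $\mathcal H$ be the resulting Hilbert space. The shift $V$ is an isometry of $\mathcal H$.

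Put $U_m=\sum_{n\in I_m}b_nu_n$. As elements of $\mathcal H$,
$$\bar u=\frac1r\sum_{j=0}^{r-1}V^jU,\qquad\bar u'=V^{r+r^4}\bar u.$$
By von Neumann's theorem, $\bar u$ converges in $\mathcal H$, as $r\to\infty$, to a vector $U^*$ fixed by $V$. Thus
$$\operatorname{LIM}\|\bar u-\bar u'\|\le2\|\bar u-U^*\|_{\mathcal H}\to0.$$
Since $\sigma$ is arbitrary, (2.11) shows that
$$\Theta_r:=\operatorname{LIM}\sum_{n\in E}\pi_n\langle v_n,w_n\rangle\to0\quad\text{as }r\to\infty.$$

Put $\rho_m=\sum_{n\in I_m}b_n\|w_n\|^2$. By shift invariance, $\operatorname{LIM}\sum_{n\in E}\pi_n\|w_n\|^2=\operatorname{LIM}\rho_m$ for every $r$. If $0\in\operatorname{int}C$, this number equals $\Theta_r$, so it is zero.

Otherwise $T$ is completely continuous, and the points $T^nu_n$ lie in a compact convex set $D$. By (2.3) and convexity,
$$d(u_{n+1},D)^2\le(1-b_n)d(u_n,D)^2+b_n\|e_n\|^2.$$
So $d(u_n,D)\to0$, and $\{w_n\}$ is relatively compact. Given $\eta>0$, choose a finite-rank orthogonal projection $P$ with $\|w_n-Pw_n\|\le\eta$ for all $n$. The operator $S=\sum\pi_nw_n\otimes w_n$ has Hilbert–Schmidt norm satisfying
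$$\|S\|_{HS}^2=\sum_{n,l\in E}\pi_n\pi_l\langle w_n,w_l\rangle^2\le K\sum_{n\in E}\pi_n\langle v_n,w_n\rangle.$$
Moreover,
$$\sum\pi_n\|w_n\|^2\le\eta^2+\operatorname{tr}(PS)\le\eta^2+\sqrt{\operatorname{rank}P}\,\|S\|_{HS}.$$
Hence $\operatorname{LIM}\rho_m\le\eta^2+K(\Theta_r\operatorname{rank}P)^{1/2}$. Letting $r\to\infty$ and then $\eta\to0$, we again get $\operatorname{LIM}\rho_m=0$.

*Step 4. Conclusion.* For $\eta>0$, the set $\{m:\rho_m<\eta\}$ is infinite and has bounded gaps. Otherwise, an ultrafilter limit of averages over longer and longer intervals avoiding it would be a Banach limit with $\operatorname{LIM}\rho_m\ge\eta$.

If $m$ is large and $\rho_m<\eta$, some $n\in I_m$ satisfies $\|w_n\|^2+\|w_{n+1}\|^2\le3\eta$. For this $n$,
$$\|u_n-Tu_n\|\le\|w_{n+1}\|+(1+L)\|u_{n+1}-u_n\|+L\|w_n\|\le K\sqrt\eta.\qquad\square$$

**Lemma 2.6.** *In the same setting, let $p\in\operatorname{int}C$, let $v$ be a weak cluster point of $\{u_n\}$, and let $\tau>0$. Then*
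$$\liminf_{n\to\infty}\ \min_{n':\,0\le t_{n'}-t_n\le\tau}\langle u_{n'}-u_n,v-p\rangle\ge0.$$

*Proof.* Fix a small $\theta\in(0,\frac12)$, so that the points $y_n=T^n(\theta u_n)$ have norm at most $1$. We first show that $\{y_n-\theta T^nu_n\}$ is negligible.

Since $0\in\operatorname{int}C$, the point $y=\theta u_n+\sigma e$ lies in $C$ for all unit vectors $e$ and all sufficiently small $\sigma>0$, uniformly in $n$. Apply (2.1) to the pairs $(y,u_n)$ and $(y,0)$, and add with weights $\theta$ and $1-\theta$. This gives
$$\sigma\langle B_ny-\theta w_n,e\rangle+\theta(1-\theta)\langle w_n,u_n\rangle\ge-K\varepsilon_n.$$
It follows that
$$\|y_n-\theta T^nu_n\|=\|B_n(\theta u_n)-\theta w_n\|\le(1+L)\sigma+Kc_n/\sigma.$$
As $\sigma$ is arbitrarily small, the claim holds.

For a sequence $f$, define $\mathcal A_1f=0$ and $\mathcal A_{n+1}f=(1-b_n)\mathcal A_nf+b_nf_n$. The coefficient of $f_l$ in $\mathcal A_nf$ is nonnegative and at most $b_le^{t_{l+1}-t_n}$. These coefficients have sum tending to $1$. We use three consequences.

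(a) $\mathcal A_nf\to0$ for every negligible $f$, by the bound on the coefficients.

(b) $\mathcal A_ny-\theta u_n\to0$. This follows from the claim, (a), and $u_{n+1}=(1-b_n)u_n+b_n(T^nu_n+e_n)$.

(c) If $f_l=g_{l+1}-g_l$ with $g$ bounded, then $\mathcal A_nf\to0$. Indeed, $q_n=\mathcal A_nf-b_ng_n$ satisfies
$$q_{n+1}=(1-b_n)q_n-b_n^2g_n+(b_n-b_{n+1})g_{n+1}=(1-b_n)q_n+o(b_n).$$

Now fix $j$. By (2.4),
$$\langle y_l,w_j\rangle\le\langle T^jy_l-y_l,u_j\rangle+K\theta^2+c_j,$$
with $K$ independent of $\theta$. Also $T^jy_l-y_{l+j}\to0$ as $l\to\infty$, because $u_l-u_{l+j}\to0$. Apply $\mathcal A_n$ in the variable $l$, and let $n\to\infty$ along a subsequence with $u_n\rightharpoonup v$. By (a)–(c),
$$\langle v,w_j\rangle\le K\theta+c_j/\theta.$$
Since $\theta$ is arbitrarily small, the positive part of $\langle v,w_j\rangle$ is negligible. The lemma follows by summing $\langle u_{j+1}-u_j,v\rangle=b_j\langle e_j-w_j,v\rangle$. □

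## 3. Main results

In this section $T_1,\dots,T_N:C\to C$ are uniformly $L$-Lipschitzian. They satisfy (1.2) with constants $s_i\in[0,1]$ and a common sequence $\{k_n\}$. We assume that $\Gamma\ne\emptyset$ and $0<\underline\lambda\le\lambda_n\le\overline\lambda<2\alpha$.

**Theorem 3.1.** *For $x_1\in C$, define*
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nT_{i(n)}^{h(n)}x_n,\\x_{n+1}=(1-\mu_n)y_n+\mu_nQ_{\lambda_n}y_n.\end{cases}\tag{3.1}$$
*Suppose that there are $\epsilon>0$ and a nonincreasing sequence $\{b_h\}\subset(0,1]$ such that*

(C1) *$\sum b_h=\infty$ and $\sum b_h(k_h-1)<\infty$;*

(C2) *$\epsilon b_{h(n)}\le\beta_n\le b_{h(n)}$ and $\epsilon b_{h(n)}\le\mu_n\le1$ for all $n$;*

(C3) *$\beta_n\le1-s_{i(n)}-\epsilon$ for all large $n$ with $s_{i(n)}<1$.*

*Suppose also that one of the following holds.*

(I) *$s_i<1$ for every $i$.*

(II) *$s_1=1$ and $s_i<1$ for $i\ge2$. The sequence $\{b_h\}$ satisfies (2.2), $\mu_n\le b_{h(n)}$ for all $n$, and $\beta_n=b_{h(n)}$ whenever $i(n)=1$. Either $\Gamma\cap\operatorname{int}C\ne\emptyset$ or $T_1$ is completely continuous.*

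*Then $\{x_n\}$ converges weakly to $z=\lim_nP_\Gamma x_n\in\Gamma$. It converges strongly if some $T_i$ is semi-compact, in particular if some $T_i$ is completely continuous.*

*Proof.* Put
$$r_n=\|x_n-T_{i(n)}^{h(n)}x_n\|,\qquad g_n=\|y_n-Q_{\lambda_n}y_n\|,\qquad u_h=x_{(h-1)N+1},$$
and let $\mathcal S=\{n:s_{i(n)}<1\}$.

*Step 1. The Fejér inequality.* For $p\in\Gamma$, let $d_n=\langle x_n-T_{i(n)}^{h(n)}x_n,x_n-p\rangle$. Then
$$\|y_n-p\|^2=\|x_n-p\|^2-2\beta_nd_n+\beta_n^2r_n^2.$$
By (2.1),
$$2d_n\ge(1-s_{i(n)})r_n^2-2\varepsilon_{h(n)}\|x_n-p\|^2,$$
and $r_n\le(1+L)\|x_n-p\|$. Put $\kappa=1-\overline\lambda/(2\alpha)$. Using (C3) and (Q2), we obtain for large $n$
$$\|x_{n+1}-p\|^2\le(1+\eta_n)\|x_n-p\|^2-\kappa\mu_ng_n^2-\begin{cases}\epsilon\beta_nr_n^2,&n\in\mathcal S,\\2\beta_n|d_n|,&n\notin\mathcal S.\end{cases}\tag{3.2}$$
Here $\eta_n=4\beta_n\varepsilon_{h(n)}$ for $n\in\mathcal S$, and $\eta_n=4\beta_n\varepsilon_{h(n)}+(1+L)^2\beta_n^2$ otherwise. In both cases of the theorem, $\sum\eta_n<\infty$. Hence $\lim\|x_n-p\|$ exists, and
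$$\sum\mu_ng_n^2<\infty,\qquad\sum_{n\in\mathcal S}\beta_nr_n^2<\infty,\qquad\sum_{n\notin\mathcal S}\beta_n|d_n|<\infty.\tag{3.3}$$
Since $\|x_{n+1}-x_n\|\le\beta_nr_n+\mu_ng_n$, we also have $\sum\|x_{n+1}-x_n\|^2<\infty$. It therefore suffices to prove the convergence of $\{u_h\}$.

*Step 2. The equilibrium problem and the strict mappings.* The function $\psi(x)=\|x-Q_{\underline\lambda}x\|$ is Lipschitz, and $\psi(y_n)\le g_n$ by (Q3). Since $\{b_h\}$ is nonincreasing, (C2) gives $\|y_{n+1}-y_n\|\le K\mu_n$. Lemma 2.3 yields $\psi(y_n)\to0$, and so $\psi(x_n)\to0$. By (Q1) and Lemma 2.2, every weak cluster point of $\{x_n\}$ lies in $\Omega$.

Put $R_h=\sum_{i:\,s_i<1}\|u_h-T_iu_h\|$. For $n=(h-1)N+i$,
$$\begin{aligned}\|u_h-T_iu_h\|&\le\|u_h-T_i^{h+1}u_h\|+L\|u_h-T_i^hu_h\|\\&\le r_{n+N}+Lr_n+K\sum_{l=(h-1)N+1}^{(h+1)N}\|x_{l+1}-x_l\|.\end{aligned}$$
Thus $\sum b_{h+1}R_h^2<\infty$. Since $\{R_h\}$ is bounded and $\sum(b_h-b_{h+1})\le1$, we get
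$$\sum b_hR_h^2<\infty.\tag{3.4}$$

*Step 3. A candidate for the limit.* We claim that there are indices $h_l\to\infty$ with
$$\max_i\|u_{h_l}-T_iu_{h_l}\|\to0.\tag{3.5}$$
In case (I), this follows from (3.4) and (C1).

In case (II), $\|u_{h+1}-u_h\|\le Kb_h$, so $R_h\to0$ by (3.4) and Lemma 2.3. Write
$$u_{h+1}=u_h-b_h(u_h-T_1^hu_h)+b_he_h.$$
The vector $b_he_h$ is a sum of fewer than $2N$ increments. Each has norm $\mu_ng_n$, or $\beta_nr_n$ with $n\in\mathcal S$, where $h(n)=h$. As $\beta_n,\mu_n\le b_h$, (3.3) gives $\sum b_h\|e_h\|^2<\infty$. So (2.3) holds for $T=T_1$ and every $p\in\Gamma$, and Lemma 2.5 gives (3.5).

If $z,z'\in\Gamma$ are weak cluster points of $\{x_n\}$, then $\langle x_n,z-z'\rangle$ converges by Step 1, and so $z=z'$. By Step 2 and Lemma 2.2, there is therefore a point $z\in\Gamma$ such that
$$u_{h_l}\rightharpoonup z\quad\text{for every sequence }h_l\to\infty\text{ satisfying (3.5)}.\tag{3.6}$$
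If some $T_i$ is semi-compact, a subsequence converges strongly to $z$. Since $\lim\|x_n-z\|$ exists, $x_n\to z$.

It remains to prove weak convergence in case (I), and in case (II) with an interior solution. Let $u_{h_l}\rightharpoonup v$ along an arbitrary weakly convergent subsequence. We show that $v=z$.

*Step 4. Case (I).* The argument resembles the one for two mappings in [7]. Put
$$\gamma_h=\frac1h+\Big(\sum_{j\ge h}b_jR_j^2\Big)^{1/3},$$
and let $h'$ be the first index $h'\ge h$ with $R_{h'}\le\gamma_h$. Then $\sum_{h\le j<h'}b_j\le\gamma_h\to0$, and $u_{h'}\rightharpoonup z$ by (3.6).

Since $v\in\Omega$, we have $\|x_{n+1}-v\|\le\|y_n-v\|\le\|x_n-v\|+K\beta_n$. Hence
$$\|u_{h'}-v\|\le\|u_h-v\|+K\gamma_h.$$
Square this and let $h=h_l\to\infty$. With $d=\lim\|x_n-z\|$, we get $d^2+\|z-v\|^2\le d^2-\|z-v\|^2$. Thus $v=z$.

*Step 5. Case (II).* Take $p\in\Gamma\cap\operatorname{int}C$, $v'\in\{v,z\}$ and $\gamma>0$. By (3.6) and $R_h\to0$, there is $\eta>0$ such that
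$$|\langle u_h-z,v'-p\rangle|\le\gamma\quad\text{whenever }h\ge1/\eta\text{ and }\|u_h-T_1u_h\|\le\eta.$$
Lemma 2.5 provides $\tau$ and, for large $l$, indices $h_l^-\le h_l\le h_l^+$ of this kind with $t_{h_l^+}-t_{h_l^-}\le2\tau$. By Lemma 2.6,
$$\langle u_{h_l^-},v'-p\rangle-o(1)\le\langle u_{h_l},v'-p\rangle\le\langle u_{h_l^+},v'-p\rangle+o(1).$$
It follows that $|\langle v-z,v'-p\rangle|\le\gamma$. So $\langle v-z,v'-p\rangle=0$ for both $v'=v$ and $v'=z$. Subtraction gives $v=z$.

*Step 6. Identification of the limit.* The set $\Gamma$ is closed and convex by Lemma 2.2. Put $p_n=P_\Gamma x_n$. The numbers $\eta_n$ in (3.2) do not depend on $p$, so $\|x_n-p_n\|$ converges. For large $m>n$,
$$\|p_m-p_n\|^2\le\|x_m-p_n\|^2-\|x_m-p_m\|^2\le\prod_{j\ge n}(1+\eta_j)\,\|x_n-p_n\|^2-\|x_m-p_m\|^2.$$
Hence $\{p_n\}$ converges to some $\bar p$. Passing to the limit in $\langle x_n-p_n,z-p_n\rangle\le0$ gives $\bar p=z$. □

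**Remark 1.** Theorem 1.1 is case (I) with $b_h\equiv1$ and $\mu_n\equiv1$. Case (I) also applies to the unchanged scheme (1.3) for every sequence $k_n\to1$. To see this, split the positive integers into consecutive intervals $J_1,J_2,\dots$ with lengths increasing to infinity and $k_h-1\le2^{-l}$ on $J_l$ for $l\ge2$. Then take $b_h=1/|J_l|$ on $J_l$ and $\beta_n=b_{h(n)}$.

Pierra's product space construction [15] removes the restriction to one non-strict mapping.

**Theorem 3.2.** *Let $s_1,\dots,s_N\in[0,1]$ be arbitrary, and let $\{b_n\}\subset(0,1]$ be nonincreasing and satisfy (2.2) and (C1). Assume that $\Gamma\cap\operatorname{int}C\ne\emptyset$ or that all $T_i$ are completely continuous. For $x_1^1,\dots,x_1^N\in C$, define*
$$\begin{cases}y_n^i=(1-b_n)x_n^i+b_nT_i^nx_n^i,\\x_{n+1}^i=(1-b_n)y_n^i+b_nQ_{\lambda_n}\Big(\dfrac1N\displaystyle\sum_{j=1}^Ny_n^j\Big),\end{cases}\qquad1\le i\le N.\tag{3.7}$$
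*Then the $N$ sequences $\{x_n^i\}$ converge weakly to the same point of $\Gamma$. They converge strongly if some $T_i$ is semi-compact.*

*Proof.* Give $H^N$ the norm $\|\mathbf x\|^2=\frac1N\sum\|x^i\|^2$. On $C^N$ put
$$\mathbf T\mathbf x=(T_1x^1,\dots,T_Nx^N),\qquad\mathbf Q_\lambda\mathbf x=(Q_\lambda\bar x,\dots,Q_\lambda\bar x),\qquad\bar x=\frac1N\sum x^i.$$
Then $\mathbf T$ is uniformly $L$-Lipschitzian and satisfies (1.2) with $s=1$. For $q\in H$ we have
$$\|\mathbf x-(q,\dots,q)\|^2=\|\mathbf x-(\bar x,\dots,\bar x)\|^2+\|\bar x-q\|^2.$$
This identity shows that $\mathbf Q_\lambda$ satisfies (Q1)–(Q3), with $\Omega$ replaced by its diagonal copy.

The proof of Theorem 3.1 uses no other property of $Q_\lambda$. Its case (II), for the single mapping $\mathbf T$ and $\beta_n=\mu_n=b_n$, therefore gives weak convergence to a point $(z,\dots,z)$ with $z\in\Gamma$.

Step 2 of that proof also gives $x_n^i-x_n^j\to0$, and Step 3 gives a subsequence along which $x_n^i-T_ix_n^i\to0$ for all $i$. If one $T_i$ is semi-compact, a further subsequence of $\{\mathbf x_n\}$ converges strongly. By Step 1, so does the whole sequence. □

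**Corollary 3.3.** *Let $T:C\to C$ be uniformly Lipschitzian and asymptotically pseudo-contractive, with $F(T)\ne\emptyset$. Let $\frac12<\gamma<1$ and $\sum n^{-\gamma}(k_n-1)<\infty$. If $F(T)\cap\operatorname{int}C\ne\emptyset$, the iteration (1.4) converges weakly to a fixed point of $T$. If $T$ is completely continuous, it converges strongly to a fixed point, with no interiority assumption.*

*Proof.* Take $N=1$, $F\equiv0$, $A\equiv0$ and $b_n=n^{-\gamma}$ in Theorem 3.2. □

**Remark 2.** The following example shows that case (II) covers new mappings, and that two of its restrictions cannot be dropped. On $C=\mathbb R^2$ let
$$T(\xi,\zeta)=(4|\zeta|-\xi,\,-\zeta).$$
Then $T^2=I$, $T$ is $5$-Lipschitz, and $F(T)=\{0\}$. For $x=(\xi,\zeta)$ and $x'=(\xi',\zeta')$,
$$\langle(I-T)x-(I-T)x',x-x'\rangle\ge2\big(|\xi-\xi'|-|\zeta-\zeta'|\big)^2\ge0.$$
So (1.2) holds with $s=1$ and $k_n\equiv1$. It holds with no $s<1$, because $(I-T)(1,1)=(-2,2)$ is orthogonal to $(1,1)$.

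(a) *The equilibrium step must be relaxed.* Let $N=1$, $F\equiv0$, $\lambda_n\equiv1$ and $A=I-P$, where $P$ is the orthogonal projection onto the diagonal. Then $Q_1=P$ and $\Gamma=\{0\}$. Started at $(1,1)$, the unrelaxed scheme (1.3) stays at $(1,1)$ for every choice of $\{\beta_n\}$.

(b) *The cyclic scheme does not admit two non-strict mappings.* Let $F\equiv0$, $A\equiv0$, $T_1=T$ and $T_2=\Sigma T\Sigma$, where $\Sigma$ interchanges the coordinates. Take $\beta_n=b_{h(n)}<\frac12$ with $\sum b_h^2<\infty$. A cycle with even $h$ is the identity. A cycle with odd $h$ preserves the positive quadrant and changes $\xi+\zeta$ into $(1-4b_h^2)\xi+(1+12b_h^2)\zeta$. Started at $(1,1)$, the iterates therefore stay away from $\Gamma=\{0\}$.

**Remark 3.** We do not know whether weak convergence holds for $s=1$ when neither the interiority assumption nor the complete continuity assumption is made. Condition (2.2) also excludes the steps $b_n=1/n$.
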